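\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\CCV}{CCV}
\DeclareMathOperator{\Repair}{Repair}
\newcommand{\X}{\mathbb{X}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Dynamic Regret and Cumulative Constraint Violation for\\ Strongly Convex Online Optimization with Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small dynamic regret and cumulative constraint violation can be made together when the losses are strongly convex and the constraints are accessed through first-order calls. For comparators of path-length at most $P$, one constraint subgradient per round gives $\mathcal O(\log T+T^{1/3}P^{2/3})$ regret and $\mathcal O(\sqrt{T(1+P)})$ violation, even if the constraints change adversarially. Both bounds are optimal up to absolute constants. For fixed constraints and $P\ge1$ we find the whole trade-off among the regret $R$, the violation, and the number $q$ of calls per round. The minimax violation is $\Theta(\sqrt{TP/q})$ for Lipschitz constraints, $\Theta((P/q)\sqrt{T/R})$ for affine constraints, and $\tilde\Theta(P^2/(q^2R))$ for a smooth constraint. For a constraint with $\nu$-H\"older gradient, a larger regret buys a polynomially smaller violation exactly when $\nu>1/5$. The upper bounds are dimension-free and need no Slater condition. The lower bounds hold for all deterministic algorithms in high dimension.
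\end{abstract}

\section{Introduction}

In online convex optimization a learner picks a decision $x_t$, and only then sees a convex loss $f_t$. After $T$ rounds it is compared with a sequence $y_{[T]}=(y_1,\dots,y_T)$ of feasible points. The regret against this sequence, and the path-length of the sequence, are
\[
\Reg(x_{[T]},y_{[T]})=\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)\big),\qquad P_T=\sum_{t=1}^{T-1}\|y_{t+1}-y_t\|.
\]
For convex losses the optimal regret has order $\sqrt{T(1+P_T)}$ \citep{zinkevich,ader}. Strong convexity lowers it to $\log T$ for static comparators \citep{hak}. For moving comparators it lowers it to $T^{1/3}P_T^{2/3}$, up to logarithmic and dimension factors \citep{bw21,bw22}. \citet{wang26} and \citet{li26} give recent refinements for curved losses. These methods enforce feasibility by projection or by operations at least as costly.

When the feasible set is $\calX=\{x\in\X:g(x)\le\mathbf 0_m\}$, with $\X$ simple and $g$ complicated, projection can dominate the running time. \citet{mahdavi} therefore allowed decisions anywhere in $\X$, evaluated $g$ and a subgradient once per round, and asked for feasibility only in the long run. \citet{yuan} and \citet{yi} measure infeasibility by the cumulative constraint violation
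\[
\CCV(x_{[T]})=\sum_{t=1}^T\|[g(x_t)]_+\|,
\]
in which slack in one round cannot cancel violation in another.

Our starting point is \citet{yi}. They obtained $\mathcal O(\sqrt{T(1+P_T)})$ regret with $\mathcal O(\sqrt T)$ violation for convex losses, and $\mathcal O(\log T)$ static regret and violation for strongly convex losses. They gave no improved bound for strongly convex losses against moving comparators, and closed by asking how curvature can reduce the two metrics. This question has to be posed together with a computational budget. Their algorithms, like the later one of \citet{guo}, solve a convex program involving $g$ in every round, and with a large penalty such a program approximates the projection onto $\calX$ arbitrarily well. We answer the question in a model where each access to $g$ is counted.

With first-order access, the known guarantee for strongly convex losses is $\mathcal O(\log T)$ static regret with $\mathcal O(\sqrt{T\log T})$ violation \citep{yuan}, also for adversarial constraints \citep{sv}. \citet{supantha} treat moving comparators for convex losses. Smaller violation is possible for static comparators under a Slater-type condition \citep{hutchinson}, or in low dimension by computing with the feasible sets themselves \citep{bala,sarkar}. Sharp trade-offs between regret and oracle calls were recently found for linear optimization oracles \citep{aggarwal,weibel}, a model in which all decisions are feasible.

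\begin{table}[t]
\caption{Comparison with related work. Here $P\ge1$ bounds the path-length. The last three rows give the optimal violation at the optimal order of regret, with one call per round.}
\label{tab}
\centering\footnotesize
\begin{tabular}{lllll}
\toprule
Reference&Losses&Constraint access&Regret&Violation\\
\midrule
\citet{yi}&Convex&Convex programs&$\mathcal O(\sqrt{TP})$&$\mathcal O(\sqrt T)$\\
\citet{yi}&Strongly convex&Convex programs&$\mathcal O(\log T)$, static&$\mathcal O(\log T)$\\
\citet{bw22}&Strongly convex&Projections&$\tilde{\mathcal O}(\mathrm{poly}(p)T^{1/3}P^{2/3})$&$0$\\
\citet{sv}&Strongly convex&Calls, Lipschitz&$\mathcal O(\log T)$, static&$\mathcal O(\sqrt{T\log T})$\\
\midrule
Theorems \ref{th:up}--\ref{th:adv}&Strongly convex&Calls, Lipschitz&$\Theta(T^{1/3}P^{2/3})$&$\Theta(\sqrt{TP})$\\
Theorems \ref{th:up}--\ref{th:low}&Strongly convex&Calls, affine&$\Theta(T^{1/3}P^{2/3})$&$\Theta(T^{1/3}P^{2/3})$\\
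Theorems \ref{th:up}--\ref{th:low}&Strongly convex&Calls, smooth&$\tilde\Theta(T^{1/3}P^{2/3})$&$\tilde\Theta(T^{-1/3}P^{4/3})$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Contributions}: We give an algorithm for any regret target and call budget (Theorem~\ref{th:up}) and a matching lower bound (Theorem~\ref{th:low}). They agree up to constants for affine constraints and for every H\"older exponent except $1/5$ and $1$, where logarithmic gaps remain. A variant is optimal in both metrics for adversarial constraints that need not share a feasible point (Theorem~\ref{th:adv}). At $P=0$ this variant removes the factor $\sqrt{\log T}$ from the violation bound of \citet{sv}. Finally, we adapt to the actual path-length up to a cap, and show that some cap is necessary (Section~\ref{sec:adapt}). Table~\ref{tab} lists the main special cases.

Two ideas drive the upper bounds. The first is a restarted gradient method whose regret bound contains a negative term that the learner can observe. When this term grows large, the learner can afford to move more slowly. The second is an accelerated feasibility routine whose remaining violation is paid for by that same term.

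\medskip\noindent\textbf{Outline}: Section~\ref{sec:prob} sets up the model, Section~\ref{sec:main} states the algorithms and theorems, and Section~\ref{sec:conc} lists what remains open. The appendices contain all proofs.

\medskip\noindent\textbf{Notations}: We write $[T]=\{1,\dots,T\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $[\cdot]_+$ for the componentwise positive part, and $\mathcal P_{\X}$ for projection onto $\X$. The symbol $\partial f(x)$ denotes a subgradient, and the rows of $\partial g(x)$ are subgradients of the components of $g$. A tilde hides powers of $\log T$. Other hidden constants in our results depend only on $\nu$. Throughout, $T\ge2$.

\section{Problem Formulation}\label{sec:prob}

\subsection{Basic Definitions}

\begin{definition}
In one \emph{call}, the learner submits $x\in\X$ and receives $g(x)$, then submits $\lambda\in\mathbb R^m$ and receives $\partial g(x)^\top\lambda$.
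\end{definition}

This is the information used by one primal--dual step. For affine constraints it amounts to two matrix--vector products.

\begin{definition}
We consider the following classes of constraints, each with a pair of exponents $(a,b)$.
\begin{itemize}
\item \emph{H\"older} with $\nu\in[0,1]$: $m=1$, $g$ is convex, and $\|\partial g(x)-\partial g(y)\|\le\|x-y\|^\nu$ for $x\ne y$. Here $(a,b)=(1+\nu,(1+3\nu)/2)$.
\item \emph{Affine}: $m$ is arbitrary, $g$ is affine, and $\|\partial g\|\le1$. Here $(a,b)=(1,1)$.
\end{itemize}
\end{definition}

We call $\nu=1$ the smooth case and $\nu=0$ the Lipschitz case. Any number of convex constraints with $\|\partial g\|\le1$ reduces to $\nu=0$ through the scalar constraint $\|[g]_+\|/2$.

\subsection{Problem Formulation}

The learner knows $T$, the set $\X\subseteq\mathbb R^p$, and the class of $g$. It chooses $x_t\in\X$ and then observes $f_t$. It learns about $g$ only through calls, of which it may make at most $qT$, where $q$ is a positive integer.

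\begin{assumption}\label{as:f}
The set $\X$ is closed and convex. For all $t$ and $x,y\in\X$,
\begin{equation}\label{eq:sc}
\|\partial f_t(x)\|\le1,\qquad f_t(y)\ge f_t(x)+\ip{\partial f_t(x)}{y-x}+\|y-x\|^2.
\end{equation}
\end{assumption}

\begin{assumption}\label{as:g}
The constraint $g$ is H\"older or affine, and a point $x_0\in\calX$ is given.
\end{assumption}

The unit constants are a normalization. For a subgradient bound $G$ and a curvature term $\mu\|y-x\|^2$, measure lengths in units of $G/\mu$ and losses in units of $G^2/\mu$. Our algorithms are invariant to the scale of $g$. Adding \eqref{eq:sc} to the same inequality with $x$ and $y$ exchanged gives $2\|x-y\|^2\le2\|x-y\|$. Hence
\begin{equation}\label{eq:diam}
\|x-y\|\le1,\qquad|f_t(x)-f_t(y)|\le1,\qquad\forall x,y\in\X.
\end{equation}

Given $P$ and $R$, we seek the least worst-case violation among algorithms that guarantee
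\begin{equation}\label{eq:goal}
\Reg(x_{[T]},y_{[T]})\le R\quad\text{for all }y_{[T]}\in\calX^T\text{ with }P_T\le P.
\end{equation}

\section{Main Results}\label{sec:main}

The answer is the quantity
\begin{equation}\label{eq:V}
\mathcal V(P,R,q)=T\Big(\frac{P}{qT}\Big)^{b}\max\Big\{1,\Big(\frac TR\Big)^{(3b-2a)/2}\Big\}.
\end{equation}
Informally, tracking the comparator to precision $\delta$ costs regret $\delta^2T$. It requires a step of length $\delta^2$ every $k=\delta^3T/P$ rounds. Repairing such a step with $qk$ calls leaves a violation $\delta^{2a}(qk)^{-b}$, which is proportional to $\delta^{2a-3b}$. A learner with regret $R$ must cope with every precision between $\sqrt{R/T}$ and $1$, and the two ends of this range give the two terms in \eqref{eq:V}.

\subsection{The Basic Approach}

We begin with the feasibility routine. Set $\phi=g$ in the H\"older case and $\phi=\|[g]_+\|^2$ in the affine case. Then $\calX=\{x\in\X:\phi(x)\le0\}$, and one call yields $\phi(x)$ and $\partial\phi(x)$.

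\begin{algorithm}[ht]
\caption{$\Repair(z,n)$}\label{al:rep}
\begin{algorithmic}
\STATE \textbf{Initialize}: $\omega_j=j(n+1-j)$, $\sigma_j=\omega_1+\dots+\omega_j$, $\sigma_0=0$, and $z_0=\bar z_0=\mathcal P_{\X}(z)$.
\FOR{$j=1,\dots,n$}
\STATE Make a call at $w_j=(\sigma_{j-1}\bar z_{j-1}+\omega_jz_{j-1})/\sigma_j$.
\STATE Let $z_j$ be the projection of $z_{j-1}$ onto $\{x\in\X:\phi(w_j)+\ip{\partial\phi(w_j)}{x-w_j}\le0\}$.
\STATE Set $\bar z_j=(\sigma_{j-1}\bar z_{j-1}+\omega_jz_j)/\sigma_j$.
\ENDFOR
\STATE \textbf{Output}: $x^+=\bar z_n$ and $S=\sum_{j=1}^n(\sigma_{n+1-j}/\sigma_n)\|z_j-z_{j-1}\|^2$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{al:rep} is an accelerated level method in the style of \citet{lan} and \citet{deng}. We use it as an infeasible projection in the sense of \citet{gk}. Each step projects onto $\X$ cut by one halfspace, which has a closed form when $\X$ is a ball. The parabolic weights $\omega_j$ matter here. With the usual increasing weights, the last steps can add much violation while adding little to $S$.

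\begin{lemma}\label{le:rep}
Under Assumptions~\ref{as:f}--\ref{as:g}, the output of $\Repair(z,n)$ satisfies $x^+\in\X$ and
\begin{align}
\|x^+-y\|^2&\le\|z-y\|^2-S,\quad\forall y\in\calX,\label{eq:fejer}\\
\|[g(x^+)]_+\|&\le36\,S^{a/2}n^{-b}.\label{eq:repviol}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:rep}.\end{proof}

The online algorithm works in \emph{phases}. A phase has a precision $\delta\in(0,1]$ and levels $i=0,\dots,I$, where $I$ is the least nonnegative integer with $24\cdot2^I\delta\ge1$. With $\kappa=(2a-2)/b\in[0,1]$, the parameters of level $i$ are
\begin{equation}\label{eq:par}
\delta_i=2^i\delta,\qquad k_i=2^{\kappa i}k_0,\qquad K_i=\lceil k_i\rceil,\qquad\tau_i=k_i/\delta_i^2,
\end{equation}
where $k_0$ is determined by
\begin{equation}\label{eq:k0}
\sum_{i=0}^Ik_i\Big(1+\frac P{\delta_i}\Big)=\delta^2T.
\end{equation}

\begin{algorithm}[ht]
\caption{}\label{al:main}
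\begin{algorithmic}
\STATE \textbf{Input}: $P$, $R$, and $q$.
\STATE \textbf{Initialize}: $\delta=\sqrt{R/(650T)}$. Stop as soon as round $T$ has been played.
\LOOP
\STATE Start a phase: compute \eqref{eq:par}--\eqref{eq:k0}, and set $x=c=x_0$, $i=I$, $\ell=0$, $B=0$.
\WHILE{$B\le6500\,\delta^2T$}
\STATE Play $x$ for a block of $K_i$ rounds. Let $h$ be the sum of their subgradients $\partial f_t(x)$.
\STATE Set $\ell\leftarrow\ell+K_i$ and $(x^+,S)=\Repair(x-h/\tau_i,\,qK_i)$.
\IF{$\|x^+-c\|>24\delta_i$}
\STATE \emph{Escape}: $B\leftarrow B+k_i$, $i\leftarrow i+1$, $x\leftarrow c$, $\ell\leftarrow0$.
\ELSIF{$\ell\ge32\tau_i$}
\STATE \emph{Expire}: $B\leftarrow B+k_i$, $i\leftarrow\max\{i-1,0\}$, $c\leftarrow$ mean of the last $\ell$ decisions, $x\leftarrow c$, $\ell\leftarrow0$.
\ELSE
\STATE \emph{Accept}: $B\leftarrow B+\tau_iS$, $x\leftarrow x^+$.
\ENDIF
\ENDWHILE
\STATE Set $\delta\leftarrow2\delta$.
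\ENDLOOP
\STATE \textbf{Output}: $\{x_t\}$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{al:main} runs gradient descent inside a ball around an anchor $c$. If the iterate leaves the ball, the algorithm returns to the anchor with a larger radius and stepsize. If the iterate stays long enough, the anchor moves to the average decision, and the radius and stepsize shrink. Averaging and restarting come from \citet{hk}, and restarts triggered by detected change were used by \citet{bw19}. Spending negative regret on feasibility is related to the Lyapunov argument of \citet{sv}. The next lemma shows that the counter $B$ certifies negative regret.

\begin{lemma}\label{le:phase}
Under Assumptions~\ref{as:f}--\ref{as:g}, consider a phase with $\delta\le1$ and $k_0\ge1$. Let $\mathcal T$ be its set of rounds and $B$ its final counter. For every $y_{[T]}\in\calX^T$ with $P_T\le P$,
\begin{align}
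\sum_{t\in\mathcal T}\big(f_t(x_t)-f_t(y_t)\big)&\le650\,\delta^2T-B/2,\label{eq:phreg}\\
\sum_{t\in\mathcal T}\|[g(x_t)]_+\|&=\mathcal O\big(T\delta^{2a}(qk_0)^{-b}\big).\label{eq:phviol}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:phase}.\end{proof}

Put $\Gamma=(1-2^{\kappa-1})^{-1}$ if $\kappa<1$. The value $\kappa=1$ occurs only for $\nu=1$, and there we put $\Gamma=\log_2(2T)$.

\begin{theorem}\label{th:up}
Under Assumptions~\ref{as:f}--\ref{as:g}, let $P\ge1$ and $650\,T^{1/3}(2\Gamma P)^{2/3}\le R\le T$. Algorithm~\ref{al:main} makes at most $qt$ calls in the first $t$ rounds, guarantees \eqref{eq:goal}, and has
\[
\CCV(x_{[T]})=\mathcal O(\mathcal V(P,R,q)).
\]
For $\nu=1/5$ the bound has an extra factor $\log T$, and for $\nu=1$ an extra factor $\log^2T$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:up}.\end{proof}

\subsection{A Matching Lower Bound}

The lower bound allows unlimited memory and computation, arbitrary query points, and any timing of the calls.

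\begin{theorem}\label{th:low}
Fix a constraint class and $1\le P\le T$. Let $\X$ be the ball of radius $1/4$ around $x_0=0$ in dimension $p\ge8qT$, and let $m=8qT$ in the affine case. Suppose that a deterministic algorithm makes at most $qT$ calls and guarantees \eqref{eq:goal}, with $R\le T/512$, on all instances satisfying Assumptions~\ref{as:f}--\ref{as:g}. Then $R\ge T^{1/3}P^{2/3}/256$, and on some such instance
\[
\CCV(x_{[T]})=\Omega(\mathcal V(P,R,q)).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:low}.\end{proof}

In the common range of the two theorems, the minimax violation is therefore of order
\[
\sqrt{TP/q}\ \text{ (Lipschitz)},\qquad\frac Pq\sqrt{\frac TR}\ \text{ (affine)},\qquad\frac{P^2}{q^2R}\ \text{ (smooth, up to logarithms)}.
\]
For H\"older constraints the exponent of $T/R$ in \eqref{eq:V} is $(5\nu-1)/4$. If $\nu<1/5$, the optimal regret thus costs no more violation, in order, than the linear regret $T/512$. If $\nu>1/5$, every polynomial gain in regret has a polynomial price in violation.

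\subsection{Time-Varying Constraints}

Now let a convex constraint $g_t$ with $\|\partial g_t\|\le1$ be revealed after $x_t$ is chosen. Write $\phi_t=\|[g_t]_+\|$. A comparator in $\X^T$ is \emph{admissible} if $P_T\le P$ and $\phi_t(y_t)=0$ for all $t$. In Algorithm~\ref{al:main}, take any $x_0\in\X$, set $\kappa=0$ and $K_i=1$, and replace $\Repair(z,\cdot)$ by one Polyak-type step, as in \citet{hutchinson}:
\begin{equation}\label{eq:polyak}
x^+=\text{projection of $z$ onto }\{x\in\X:\phi_t(x_t)+\ip{\partial\phi_t(x_t)}{x-x_t}\le0\},\qquad S=\|x^+-z\|^2.
\end{equation}

\begin{theorem}\label{th:adv}
Under Assumption~\ref{as:f}, let $0\le P\le T$ and suppose that an admissible comparator exists. Let $R=650\max\{2\log_2(2T),T^{1/3}(4P)^{2/3}\}$. Run the modified algorithm if $R\le T$, and play $x_0$ otherwise. Then, for every admissible comparator,
\[
\Reg(x_{[T]},y_{[T]})=\mathcal O(\log T+T^{1/3}P^{2/3}),\qquad\sum_{t=1}^T\phi_t(x_t)=\mathcal O(\sqrt{T(1+P)}).
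\]
Conversely, on the ball of radius $1/4$ in dimension $p\ge8T$, every deterministic algorithm has worst-case regret $\Omega(T^{1/3}P^{2/3})$. If it guarantees regret $T/512$, its worst-case violation is $\Omega(\sqrt{T(1+P)})$. This holds even when each $g_t$ is revealed in full.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:adv}.\end{proof}

The term $\log T$ is necessary already without constraints \citep{abrt}. The algorithm uses first-order information only at the played point and stores a constant number of vectors.

\subsection{An Improved Approach}\label{sec:adapt}

Algorithm~\ref{al:main} gives the same regret bound for all comparators with $P_T\le P$. To adapt to $P_T$ we use expert tracking, following \citet{ader} and \citet{yi}. Let $J=\lceil\log_2P\rceil$. For $j=0,\dots,J$, run a copy of Algorithm~\ref{al:main} with path bound $2^j$, target $R_j=650\,T^{1/3}(2^{j+1}\Gamma)^{2/3}$, and $q=1$. A copy with $R_j>T$ simply plays $x_0$. If $x_{j,t}$ is the decision of copy $j$, play
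\begin{equation}\label{eq:mix}
x_t=\sum_{j=0}^J\pi_{j,t}x_{j,t},\qquad\pi_{j,t}\propto2^{-j}\exp\Big(-\frac12\sum_{s<t}f_s(x_{j,s})\Big),\qquad\sum_j\pi_{j,t}=1.
\end{equation}

\begin{theorem}\label{th:adapt}
Under Assumptions~\ref{as:f}--\ref{as:g}, let $1\le P\le T$. The decisions \eqref{eq:mix} use at most $(J+1)T$ calls and satisfy, for all $y_{[T]}\in\calX^T$ with $P_T\le P$,
\[
\Reg(x_{[T]},y_{[T]})=\mathcal O\big(T^{1/3}(1+P_T)^{2/3}\big),\qquad\CCV(x_{[T]})=\mathcal O\big(T(P/T)^{\min\{b,2a/3\}}\big).
\]
For $\nu\in\{1/5,1\}$, replace $\mathcal O$ by $\tilde{\mathcal O}$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:adapt}.\end{proof}

The cap $P$ cannot be removed. If regret $\mathcal O(T^{1/3}(1+P_T)^{2/3})$ held for all comparators, then Theorem~\ref{th:low}, with $P$ a small constant multiple of $T$, would force violation $\Omega(T/q^b)$.

\section{Conclusions}\label{sec:conc}

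With first-order access to the constraints, strong convexity reduces the dynamic regret to the same order as with exact projections. The violation that must be accepted in return is given by \eqref{eq:V}. We have not closed the logarithmic gaps at $\nu=1/5$ and $\nu=1$, or determined the affine and smooth trade-offs for $P<1$. Our lower bounds concern deterministic algorithms in high dimension, and we have made no attempt to optimize constants.

\appendix

\section{A Useful Lemma}

We use the following standard properties of the Moreau envelope.

\begin{lemma}\label{le:moreau}
Let $\psi:\mathbb R^p\to[0,\infty)$ be convex and $\sqrt2$-Lipschitz, and let $\psi_\gamma(x)=\min_y\{\psi(y)+\|y-x\|^2/(2\gamma)\}$ with $\gamma>0$. Then $\psi_\gamma$ is convex and $\max\{0,\psi-\gamma\}\le\psi_\gamma\le\psi$. Its gradient has norm at most $\sqrt2$ and is $1/\gamma$-Lipschitz. Its value and gradient at $x$ are determined by $\psi$ on the ball of radius $2\gamma$ around $x$.
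\end{lemma}

The last property holds because the minimizer $y$ satisfies $\nabla\psi_\gamma(x)=(x-y)/\gamma$, and so lies within $\sqrt2\gamma$ of $x$.

\section{Proof of Lemma~\ref{le:rep}}\label{ap:rep}

\textbf{(i)} Let $d_j=\|z_j-z_{j-1}\|$ and $y\in\calX$. Every set onto which we project contains $y$, so
\[
\|z_j-y\|^2\le\|z-y\|^2-\sum_{l\le j}d_l^2.
\]
Average these inequalities with weights $\omega_j/\sigma_n$. Since $\bar z_n=\sum_j\omega_jz_j/\sigma_n$ and, by symmetry of the weights, $\sum_{j\ge l}\omega_j=\sigma_{n+1-l}$, convexity gives \eqref{eq:fejer}.

\textbf{(ii)} In both classes,
\begin{equation}\label{eq:upper}
\phi(y)\le\phi(x)+\ip{\partial\phi(x)}{y-x}+\|y-x\|^{1+\nu},
\end{equation}
where in this proof we take $\nu=1$ for the affine class. In the H\"older case, convexity bounds the linearization error by $\ip{\partial\phi(y)-\partial\phi(x)}{y-x}$. In the affine case, $\nabla\phi$ is $2$-Lipschitz.

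The linearization of $\phi$ at $w_j$ is at most $\phi(\bar z_{j-1})$ at $\bar z_{j-1}$ and at most $0$ at $z_j$. Also $\|\bar z_j-w_j\|=\omega_jd_j/\sigma_j$. Thus \eqref{eq:upper} yields
\begin{equation}\label{eq:acc}
\sigma_j\phi(\bar z_j)\le\sigma_{j-1}\phi(\bar z_{j-1})+\sigma_j^{-\nu}(\omega_jd_j)^{1+\nu}.
\end{equation}
We have $\sigma_j=j(j+1)(3n+2-2j)/6\ge j^2n/6$, and hence $\omega_j^2\le36\sigma_j\sigma_{n+1-j}/n^2$. Put $s_j=\sigma_{n+1-j}d_j^2/\sigma_n$, so that $S=\sum_js_j$ and $\omega_jd_j\le(6/n)\sqrt{\sigma_j\sigma_ns_j}$. As $\sigma_j\le\sigma_n$, the last term of \eqref{eq:acc} is at most $\sigma_n(6/n)^{1+\nu}s_j^{(1+\nu)/2}$. Summing and using concavity,
\[
\phi(\bar z_n)\le(6/n)^{1+\nu}\,n\,(S/n)^{(1+\nu)/2}\le36\,S^{(1+\nu)/2}n^{-(1+3\nu)/2}.
\]
This is \eqref{eq:repviol} in the H\"older case. In the affine case, take square roots.\qed

\section{Proof of Lemma~\ref{le:phase}}\label{ap:phase}

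Cut the phase into \emph{windows} after every escape and every expiry. The level and the anchor are constant in a window, and all its blocks except possibly the last are accepted. By \eqref{eq:diam} there is no escape from level $I$. The hypotheses and \eqref{eq:par} give
\begin{equation}\label{eq:facts}
\delta_i\le1,\qquad K_i\le2k_i\le2\tau_i,\qquad k_{i+1}\le2k_i,\qquad2\le\tau_i/\tau_{i+1}\le4.
\end{equation}
In particular, a window of level $i$ with $n$ blocks has $nK_i\le32\tau_i+K_i\le34\tau_i$.

\textbf{(i) One window.} Fix a window $W$ of level $i$ with anchor $c$ and $n$ blocks. Write $\tau,k,K$ for its parameters and $\rho=24\delta_i$. In block $s$, let $x^s$ be the decision, $h^s$ the sum of subgradients, and $y^s$ the comparator in the first round. Expanding \eqref{eq:fejer} and using $\|h^s\|\le K$, the output $(x^+,S)$ of block $s$ satisfies
\begin{equation}\label{eq:step}
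\ip{h^s}{x^s-y^s}+\frac{\tau S}2\le\frac\tau2\big(\|x^s-y^s\|^2-\|x^+-y^s\|^2\big)+\frac{K^2}{2\tau}.
\end{equation}

For the analysis, define $x^{n+1}=x^n+\theta(x^+-x^n)$ from the last block. Take $\theta=1$ if that block is accepted. If it escapes, choose $\theta\in[0,1]$ with $\|x^{n+1}-c\|=\rho$. If it expires or is cut off by the horizon, take $x^{n+1}=x^n$, that is, $\theta=0$. When the last block is not accepted, multiply \eqref{eq:step} by $\theta$, use convexity of $\|\cdot-y^n\|^2$, and add $(1-\theta)\ip{h^n}{x^n-y^n}\le K$. This gives
\[
\ip{h^n}{x^n-y^n}\le\frac\tau2\big(\|x^n-y^n\|^2-\|x^{n+1}-y^n\|^2\big)+\frac{K^2}{2\tau}+K.
\]

Put $D^s=x^s-c$, so that $D^1=0$ and $\|D^s\|\le\rho$ for $s\le n+1$. Let $d=\|D^{n+1}\|$ and $r_W=\|y^n-c\|$, and let $P_W$ be the path-length of the comparator within $W$. Summation by parts gives
\begin{align*}
\frac12\sum_{s=1}^n\big(\|x^s-y^s\|^2-\|x^{s+1}-y^s\|^2\big)
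&=\ip{D^{n+1}}{y^n-c}-\frac{d^2}2-\sum_{s=2}^n\ip{D^s}{y^s-y^{s-1}}\\
&\le dr_W-d^2/2+\rho P_W.
\end{align*}
Moreover $dr_W-d^2/4\le\min\{r_W^2,\rho r_W\}$, and after an escape $\tau d^2/4=144k$.

Replacing $y^s$ by $y_t$ in every round costs at most $KP_W\le\tau\rho P_W$. The remaining terms total $nK^2/(2\tau)+K\le18K\le36k$. Let $Z_W$ be the sum of $\tau S$ over the accepted blocks of $W$. By \eqref{eq:sc},
\begin{align}
\sum_{t\in W}\big(f_t(x_t)-f_t(y_t)\big)+\frac{Z_W}2\le{}&\tau\min\{r_W^2,\rho r_W\}-\sum_{t\in W}\|x_t-y_t\|^2\nonumber\\
&+2\tau\rho P_W+36k-144k\,\mathbf 1\{W\text{ escapes}\}.\label{eq:win}
\end{align}

\textbf{(ii) Windows with a common anchor.} Cut the phase into \emph{runs} after every expiry. The windows of a run share their anchor and have increasing levels. Let $\Lambda=\sum_{i=0}^Ik_i/\delta_i$. The values $\tau\rho$ in a run sum to at most $24\Lambda$.

The first run is a single window of level $I$, for which $\tau r_W^2\le\tau_I\le576k_I$.

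Every later run follows an expired window $W'$ of some level $i$ and length $\ell\ge32\tau_i$. Its levels are distinct and at least $i-1$, so \eqref{eq:facts} gives
\begin{equation}\label{eq:run}
\sum_{W\text{ in the run}}\tau\le8\tau_i\le\ell/4.
\end{equation}
Let $\bar y$ be the mean of the comparator over $W'$, and let $r=\|c-\bar y\|$. The anchor $c$ is the mean decision over $W'$, so $\ell r^2\le\sum_{t\in W'}\|x_t-y_t\|^2$.

Let $P'$ be the path-length of the comparator over $W'$ together with the run. Then $r_W\le r+P'$. Treating the cases $r\ge P'$ and $r<P'$ separately gives $\min\{r_W^2,\rho r_W\}\le4r^2+2\rho P'$. Hence
\[
\sum_{W\text{ in the run}}\tau\min\{r_W^2,\rho r_W\}\le\sum_{t\in W'}\|x_t-y_t\|^2+48\Lambda P'.
\]
The first term on the right cancels against \eqref{eq:win} for $W'$. The values $P'$ sum to at most $2P$, and the terms $2\tau\rho P_W$ sum to at most $48\Lambda P$.

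Let $N$ be the sum of $k$ over all windows, and $E$ the sum over escaping windows. Since $B\le N+\sum_WZ_W$, summing \eqref{eq:win} gives
\begin{equation}\label{eq:sum}
\sum_{t\in\mathcal T}\big(f_t(x_t)-f_t(y_t)\big)+\frac B2\le576k_I+144\Lambda P+37N-144E.
\end{equation}

\textbf{(iii) Counting windows.} The level starts at $I$ and changes by at most one at a time. For $i\ge1$, the number of non-escaping windows of level $i$ is therefore at most one plus the number of escapes from level $i-1$. At level $0$ there are at most $1+T/(32\tau_0)$ non-escaping windows. By \eqref{eq:facts} and \eqref{eq:k0},
\[
N\le3E+\sum_ik_i+\delta^2T/32\le3E+2\delta^2T.
\]
Also $k_I+\Lambda P\le\delta^2T$ by \eqref{eq:k0}. So the right-hand side of \eqref{eq:sum} is at most $(576+74)\delta^2T$, which proves \eqref{eq:phreg}.

\textbf{(iv) Violation.} A block that is not first in its window plays an accepted output $(x^+,S)$ of the same level $i$. Since $a\le2$, we have $S^{a/2}\le\delta_i^{2a-4}(S+\delta_i^4)$. By \eqref{eq:repviol} and $k_i\le K_i\le2k_i$, the violation of this block is at most
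\[
72\,(qk_i)^{-b}\delta_i^{2a-2}\,(\tau_iS+k_i\delta_i^2)=72\,(qk_0)^{-b}\delta^{2a-2}\,(\tau_iS+k_i\delta_i^2),
\]
where the equality uses $\kappa b=2a-2$. The terms $k_i\delta_i^2$ in one window sum to at most $34k_i$.

When the last block of the phase starts, the counter is at most $6500\delta^2T$. It then contains $\tau_iS$ for every output that is played, and $k_i$ for every window except the last. The last window has $k_i\le\delta^2T$. These blocks therefore contribute $\mathcal O(T\delta^{2a}(qk_0)^{-b})$ in total.

The other blocks play an anchor. In the first run the anchor is feasible. In a later run these blocks take at most $\ell/2$ rounds, by \eqref{eq:facts} and \eqref{eq:run}. By convexity, the violation of the anchor is at most the mean violation over the $\ell$ rounds of $W'$. Anchors thus account for at most half of the violation of the phase, and \eqref{eq:phviol} follows.\qed

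\section{Proof of Theorem~\ref{th:up}}\label{ap:up}

The algorithm makes $qK_i$ calls after playing $K_i$ rounds, which gives the bound on calls.

Consider a phase with $\delta\le1$. The initial precision, and hence this one, satisfies $\delta^3T\ge2\Gamma P$. In particular $I+1\le\log_2(2/\delta)\le\log_2(2T)$. Since $P\ge1\ge\delta_i$, \eqref{eq:k0} gives
\begin{equation}\label{eq:klow}
\delta^2T\le\frac{2Pk_0}\delta\sum_{i=0}^I2^{(\kappa-1)i}\le\frac{2\Gamma Pk_0}\delta,\qquad\text{so}\qquad k_0\ge\frac{\delta^3T}{2\Gamma P}\ge1.
\end{equation}
Thus Lemma~\ref{le:phase} applies. If the phase is followed by another, then $B>6500\delta^2T$, and its regret is at most $-2600\delta^2T$. By \eqref{eq:diam} the regret is at least $-T$, so $\delta\le1/50$. By induction, every phase has $\delta\le1$.

\textbf{(i)} If there is only one phase, the regret is at most $650\delta^2T=R$. Otherwise let $2\delta$ be the last precision. The last phase has regret at most $2600\delta^2T$, the preceding one at most $-2600\delta^2T$, and all earlier ones have negative regret. This proves \eqref{eq:goal}.

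\textbf{(ii)} By \eqref{eq:phviol} and \eqref{eq:klow},
\[
\CCV(x_{[T]})=\mathcal O\Big(T\Big(\frac{\Gamma P}{qT}\Big)^b\sum_\delta\delta^{2a-3b}\Big),
\]
where $\delta$ doubles from $\sqrt{R/(650T)}$ and stays at most $1$. The sum is $\mathcal O(1)$ if $2a>3b$, and $\mathcal O((T/R)^{(3b-2a)/2})$ if $2a<3b$. Equality holds only for $\nu=1/5$, where the sum is $\mathcal O(\log T)$. Finally, $\Gamma^b$ is a constant unless $\nu=1$, where it is $\mathcal O(\log^2T)$.\qed

\section{Proof of Theorem~\ref{th:low}}\label{ap:low}

We use a resisting oracle \citep{ny}, with local smoothing as in \citet{gn} and a rotated chain as in \citet{ox}. The losses force the learner to work on many separate copies of these hard problems. Fix $\delta\in(0,1]$ and $K\in[T]$, and put $n=qK$ and $\tau=\lceil K/\delta^2\rceil$.

\textbf{(i) The schedule.} To \emph{fix} a vector means to choose it as a unit vector orthogonal to all vectors fixed earlier and to all decisions and query points submitted so far. The adversary works in stages.
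\begin{itemize}
\item When a decision is submitted and no stage is open, it opens the next stage $j$ and fixes $e_j$.
\item When the point of the $l$th call during stage $j$ is submitted, it fixes $v_{j,l}$.
\item The stage closes once it contains $K$ decisions or $n$ answered calls, or when the game ends. The remaining vectors among $v_{j,1},\dots,v_{j,n}$ are then fixed.
\end{itemize}
There are at most $T/K+qT/n+1\le3T/K$ stages. At most $6qT$ vectors are fixed and at most $2qT$ points are submitted, so $p\ge8qT$ suffices. If round $t$ belongs to stage $j(t)$, then
\begin{equation}\label{eq:hidden}
\ip{v_{j(t),n}}{x_t}=0.
\end{equation}
The loss is $f_t(x)=\|x\|^2-\ip{e_{j(t)}}x/2$, which satisfies Assumption~\ref{as:f}. Put $u_j=e_j+n^{-1/2}\sum_lv_{j,l}$. These vectors are orthogonal, with $\|u_j\|^2=2$. Both constraints constructed below vanish on their span.

\textbf{(ii) The comparator.} Split $[T]$ into consecutive intervals $U$ of length $\tau$, the last possibly shorter. For $t\in U$, let $y_t=(8\tau)^{-1}\sum_{s\in U}u_{j(s)}$. Let $n_{j,U}$ count the rounds of stage $j$ in $U$, and put $M_U=\sum_jn_{j,U}^2\le K\tau$. Then $\|y_t\|^2=M_U/(32\tau^2)\le\delta^2/32$. Hence $y_t\in\X$ and
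\begin{equation}\label{eq:path}
P_T\le(\lceil T/\tau\rceil-1)\delta\le\delta^3T/K.
\end{equation}

The loss of the comparator on $U$ is at most $M_U/(32\tau)-M_U/(16\tau)=-M_U/(32\tau)$. At most $3T/K+T/\tau\le4T/K$ of the counts $n_{j,U}$ are nonzero, and they sum to $T$. The Cauchy--Schwarz inequality gives $\sum_UM_U\ge TK/4$. Since $K/\tau\ge\delta^2/2$,
\begin{equation}\label{eq:lowreg}
\Reg(x_{[T]},y_{[T]})\ge\frac{\delta^2T}{256}-\frac12\sum_{t=1}^T\ip{e_{j(t)}}{x_t}.
\end{equation}
Consequently, regret at most $\delta^2T/512$ implies
\begin{equation}\label{eq:move}
\sum_{t=1}^T\ip{e_{j(t)}}{x_t}\ge\frac{\delta^2T}{256}.
\end{equation}

\textbf{(iii) H\"older constraints.} Let $\gamma=\delta^2/(2048n^{3/2})$ and
\[
\psi(x)=\max\Big\{0,\ \max_{j,l}\big(\ip{n^{-1/2}e_j-v_{j,l}}x-3l\gamma\big)\Big\},\qquad g=\frac{\gamma^\nu}3\psi_\gamma.
\]
By Lemma~\ref{le:moreau} and the inequality $\min\{2\sqrt2,s\}\le3s^\nu$, the function $g$ is in the H\"older class. It vanishes on the span of the $u_j$ because $\psi$ does.

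The adversary answers a call at $x$ using only the pieces fixed so far. We check that later pieces do not change $\psi$ within distance $2\gamma$ of $x$. A piece of a later stage has its vectors orthogonal to $x$, so on this ball it is at most $2\sqrt2\gamma-3\gamma<0$. If the call is the $l$th of stage $j$ and $l'>l$, then $v_{j,l}$ and $v_{j,l'}$ are both orthogonal to $x$. So piece $(j,l')$ minus piece $(j,l)$ is also at most $2\sqrt2\gamma-3\gamma<0$ on this ball. By Lemma~\ref{le:moreau}, all answers agree with the final $g$.

Piece $(j(t),n)$ and \eqref{eq:hidden} give
\[
g(x_t)\ge\frac{\gamma^\nu}3\big(n^{-1/2}\ip{e_{j(t)}}{x_t}-4n\gamma\big).
\]
Under \eqref{eq:move}, the sum over $t$ is at least $\gamma^\nu\delta^2T/(1536\sqrt n)$. That is,
\begin{equation}\label{eq:lowviol}
\CCV(x_{[T]})=\Omega\big(T\delta^{2a}(qK)^{-b}\big).
\end{equation}

\textbf{(iv) Affine constraints.} Put $v_{j,0}=n^{-1/2}e_j$ and
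\[
A=\frac12\sum_j\sum_{l=1}^n\xi_{j,l}(v_{j,l-1}-v_{j,l})^\top,\qquad g(x)=\frac1{\sqrt2}\begin{pmatrix}Ax\\-Ax\end{pmatrix}.
\]
A call amounts to a product $Ax$ followed by a product $A^\top\lambda$ with $\lambda\in\mathbb R^{4qT}$. The unit vector $\xi_{j,l}\in\mathbb R^{4qT}$ is chosen when $v_{j,l}$ is fixed, orthogonal to all earlier $\xi$ and all $\lambda$ submitted so far. This is possible since there are at most $3qT$ vectors $\xi$ and $qT$ vectors $\lambda$. We have $\|A\|\le1$ and $Au_j=0$.

Again calls are answered using the terms chosen so far. For any later term, both of its vectors $v$ are orthogonal to the submitted $x$, and its $\xi$ is orthogonal to the submitted $\lambda$. So all answers agree with the final $A$.

For $j=j(t)$, \eqref{eq:hidden} shows that the $n$ numbers $\ip{v_{j,l-1}-v_{j,l}}{x_t}$ sum to $n^{-1/2}\ip{e_j}{x_t}$. By the Cauchy--Schwarz inequality,
\[
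\|[g(x_t)]_+\|=\|Ax_t\|/\sqrt2\ge\ip{e_j}{x_t}/(3n).
\]
Thus \eqref{eq:move} implies \eqref{eq:lowviol} in this case too.

\textbf{(v) Choice of parameters.} The algorithm is deterministic, so it repeats the same interaction on the completed instance.

First take $K=1$ and $\delta=(P/T)^{1/3}$. Then $P_T\le P$, and each $e_{j(t)}$ is fixed after $x_t$ is submitted. Hence \eqref{eq:lowreg} gives $R\ge T^{1/3}P^{2/3}/256$.

Next take any $\delta\in[\sqrt{512R/T},1]$. The bound just proved implies $\delta^3T\ge P$. Thus $K=\lceil\delta^3T/P\rceil$ satisfies $K\le2\delta^3T/P$, and $K\le T$ because $P\ge1$. By \eqref{eq:path} we have $P_T\le P$, so \eqref{eq:move} holds. Now \eqref{eq:lowviol} gives violation $\Omega(T(P/(qT))^b\delta^{2a-3b})$. The larger of the bounds at the two endpoints for $\delta$ is $\Omega(\mathcal V(P,R,q))$.\qed

\section{Proof of Theorem~\ref{th:adv}}\label{ap:adv}

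\textbf{(i) Regret.} Since $\phi_t$ is $1$-Lipschitz and has a zero in $\X$, \eqref{eq:diam} gives $\phi_t\le1$ on $\X$. If $R>T$, then $T=\mathcal O(1+P)$ and both upper bounds are trivial.

Let $R\le T$. In a phase with $\delta\le1$ all $k_i$ equal $k_0$, and \eqref{eq:k0} gives
\begin{equation}\label{eq:kadv}
\delta^2T/k_0\le\log_2(2/\delta)+2P/\delta.
\end{equation}
By the choice of $R$, each term on the right is at most $\delta^2T/2$. So $k_0\ge1$.

Parts (i)--(iii) of Appendix~\ref{ap:phase} use the block length only through $K_i\le2k_i$. They use \eqref{eq:fejer} only at the comparator in the first round of the block. The step \eqref{eq:polyak} satisfies \eqref{eq:fejer} at $y_t$, so \eqref{eq:phreg} holds for every admissible comparator. As in Appendix~\ref{ap:up}, it follows that all phases have $\delta\le1$ and that the regret is at most $R$.

\textbf{(ii) Violation.} At level $i$, \eqref{eq:polyak} and $\tau_i\delta_i^2=k_0\ge1$ give
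\[
\phi_t(x_t)\le\|x_t-x^+\|\le\sqrt S+1/\tau_i\le(\tau_iS+2\delta_i^2)/\sqrt{k_0}.
\]
Use this in all but the last round of each window, and use $\phi_t\le1\le k_0/\sqrt{k_0}$ in the last. The terms $\delta_i^2$ of a window sum to at most $34k_0$. The counter argument of Appendix~\ref{ap:phase}(iv) then bounds the violation of a phase by $\mathcal O(\delta^2T/\sqrt{k_0})$. By \eqref{eq:kadv}, this is
\[
\mathcal O\big(\delta\sqrt{T\log(2/\delta)}+\sqrt{\delta TP}\big).
\]
Summing over the doubling values $\delta\le1$ gives $\mathcal O(\sqrt{T(1+P)})$.

\textbf{(iii) Lower bounds.} Use parts (i)--(ii) of Appendix~\ref{ap:low} with no calls and $n=K$. In the $l$th round of stage $j$, fix $v_{j,l}$ after $x_t$ is submitted, and reveal
\[
g_t(x)=\ip{K^{-1/2}e_j-v_{j,l}}x/\sqrt2.
\]
Then $g_t(y_t)=0$ and $g_t(x_t)=\ip{e_j}{x_t}/\sqrt{2K}$. For $P>0$, the choice $K=1$ and $\delta=(P/T)^{1/3}$ gives the regret lower bound as before.

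For the violation, take $\delta=1$ and $K=\lceil T/\max\{1,P\}\rceil$. By \eqref{eq:path} the comparator is admissible; it is constant when $P\le1$. By \eqref{eq:move}, the violation is at least $T/(256\sqrt{2K})=\Omega(\sqrt{T(1+P)})$.\qed

\section{Proof of Theorem~\ref{th:adapt}}\label{ap:adapt}

\textbf{(i)} Let $s_j=\ip{\partial f_t(x_t)}{x_{j,t}-x_t}\in[-1,1]$. By \eqref{eq:sc}, $f_t(x_{j,t})-f_t(x_t)\ge s_j+s_j^2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
\[
\sum_j\pi_{j,t}\exp\Big(-\frac{f_t(x_{j,t})-f_t(x_t)}2\Big)\le\sum_j\pi_{j,t}\Big(1-\frac{s_j}2\Big)=1.
\]
Multiplying over $t$ and using $\pi_{j,1}\ge2^{-j-1}$ gives, for every $j$,
\[
\sum_{t=1}^T\big(f_t(x_t)-f_t(x_{j,t})\big)\le2(j+1)\ln2.
\]
Choose the least $j\ge0$ with $2^j\ge P_T$. Copy $j$ has regret at most $R_j$, by Theorem~\ref{th:up} or, if $R_j>T$, by \eqref{eq:diam}. Since $j+1=\mathcal O(R_j)$, the regret bound follows.

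\textbf{(ii)} By convexity, $\|[g(x_t)]_+\|\le\sum_j\|[g(x_{j,t})]_+\|$. Copies that play $x_0$ contribute nothing. For the others, Theorem~\ref{th:up} applies, and
\[
\mathcal V(2^j,R_j,1)\le T(2^j/T)^{\min\{b,2a/3\}}.
\]
These bounds grow geometrically in $j$, and $2^J\le2P$. Summing them completes the proof.\qed

\end{document}
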